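# A Random Projection and Contraction Method for Shortest Network Variational Inequalities: Nearly Linear Time in Every Dimension for Shallow Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the skew-symmetric variational inequality of a shortest network with given topology, a standard test for projection and contraction methods. We introduce a method which projects the problem onto mutually orthogonal random subspaces and solves independent problems of the same kind there. When the dimension of the subspaces exceeds an explicit threshold, each iteration halves the expected duality gap, without any error bound or nondegeneracy assumption. Suppose a network in $\mathbb R^d$ has $m$ edges and no path of more than $\ell$ free vertices. Relative error $\varepsilon$ is then reached in $\tilde O(md\,\ell^6)$ expected arithmetic operations, and in $\tilde O(md\,\ell^2)$ for trees. The omitted factors are polylogarithmic in $m$, $d$, $1/\varepsilon$ and the ratio of the edge weights. For balanced Steiner topologies, this is nearly linear in the input size in every dimension. In contrast, solving a feasible dense linear program in von Neumann's form reduces in linear time to a full Steiner topology whose Steiner points form one long path.

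**Keywords:** variational inequalities; projection and contraction method; sum of Euclidean norms; Steiner topology; random projection; linear convergence

---

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space and let $M$ be a monotone operator. The Variational Inequality Problem (VIP) asks for

$$u^*\in\Omega\quad\text{with}\quad\langle Mu^*,u-u^*\rangle\ge0\quad\forall u\in\Omega.\tag{1}$$

We write $\mathcal S$ for its solution set. For Lipschitz continuous $M$, He [1] proposed the Projection and Contraction Method (PCM)

$$\begin{cases}v_t=P_\Omega(u_t-\beta Mu_t),\\ g_t=u_t-v_t-\beta(Mu_t-Mv_t),\\ u_{t+1}=u_t-\theta\,\dfrac{\langle u_t-v_t,g_t\rangle}{\|g_t\|^2}\,g_t,\end{cases}\tag{2}$$

where $\theta\in(0,2)$ and $\beta>0$ is small enough. Cai et al. [2] established an ergodic $O(1/t)$ rate for such methods. Jolaoso and Aphane [3] added inertia, a line search and a viscosity step, in order to treat pseudomonotone problems with split fixed point constraints without prior estimates of problem constants. They gave no rate, and assessed speed experimentally, in particular on the shortest network under a full Steiner topology ([3], Example 2).

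That problem belongs to the following class. Let $H=\mathbb R^d$ and $b\in H^m$. Let $A$ be a real $m\times n$ matrix of rank $n$, acting on $H^n$ by $(Ax)_i=\sum_\nu A_{i\nu}x_\nu$. Consider

$$F^*=\min_{x\in H^n}F(x),\qquad F(x)=\sum_{i=1}^m\|(b-Ax)_i\|.\tag{3}$$

Its saddle point form is (1) with

$$\Omega=H^n\times\mathcal B,\qquad \mathcal B=\{z\in H^m:\|z_i\|\le1\ \ \forall i\},\qquad M(x,z)=(-A^Tz,\ Ax-b).\tag{4}$$

For a tree with $N$ terminals and $O(N)$ edges, the input size and the cost of evaluating $M$ are of order $Nd$. We ask whether high accuracy can be guaranteed at nearly this cost, for every position of the terminals. The available results have the following limitations.

(i) The rate $O(1/t)$ gives a cost polynomial in $1/\varepsilon$, and it is optimal for deterministic first-order methods on general large bilinear problems [4]. The bounds of Chin et al. [5] for sums of norms are also polynomial in $1/\varepsilon$.

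(ii) Interior point methods are polylogarithmic in $1/\varepsilon$, but their bounds are superlinear in the input size. Xue and Ye [6] need $\tilde O(N^{3/2})$ operations in the plane. The solver of Dong et al. [7] gives $\tilde O(Nd^3)$ for trees.

(iii) Cohen et al. [8] obtained $O(Nd\log^3(N/\varepsilon))$ for the geometric median, where there is a single free vertex. We know of no earlier bound of this kind for networks with many interacting free vertices in unrestricted dimension.

In this paper we answer the question by a method in which the projections are onto random subspaces and the contracted quantity is the duality gap. Our contributions are as follows.

- Problem (4) is reduced to rounds of independent problems of the same kind in a dimension $r$ which, up to logarithms of $d$, depends only on the size and number of the circuits of $A$. Each round halves the expected duality gap, for every $b$ (Theorem 1).
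- A network with $m$ edges and no path of more than $\ell$ free vertices is solved in $\tilde O(md\,\ell^6)$ expected operations, and a tree in $\tilde O(md\min\{\ell,d\}^2)$ (Theorem 3). Full Steiner topologies of polylogarithmic diameter take $\tilde O(Nd)$ operations. The gain is in high dimension. For fixed $d$, the method reduces to that of [7].
- A nearly linear bound for all full Steiner topologies would give a nearly linear algorithm for dense linear feasibility problems (Theorem 4). This yields a dichotomy for classes of graphs closed under subgraphs (Corollary 2).

Several ingredients have precedents. Dividing capacities among subproblems is the resource-directive idea [9]. Our primal step is a weighted least squares step, as in Smith's iteration [10]. Sketches of constant distortion give high accuracy for least squares [11,12]. Iterative refinement does so for $\ell_p$ regression and $\ell_{q,p}$ flows [13,14], with constants that diverge in the nonsmooth limit needed here. The new point is that a random subspace only has to preserve one small subspace per circuit. All the orthogonal subproblems then make progress simultaneously, and their gains add up to almost the whole dual error.

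## 2. Preliminaries

Products of Euclidean spaces carry the usual inner product, and linear maps on $H$ act on $H^m$ componentwise. Costs count operations on real numbers. The symbol $\tilde O$ omits polylogarithmic factors in the quantities indicated. We assume $m>n$, since (3) is trivial for $m=n$. By adding zero coordinates, we also assume that $d$ is a power of two.

Put $\mathcal Z=\{z\in\mathcal B:A^Tz=0\}$. For $x\in H^n$ and $z\in\mathcal Z$, we have $\langle b,z\rangle=\langle b-Ax,z\rangle\le F(x)$. Hence the *duality gap* satisfies

$$\Delta(x,z):=F(x)-\langle b,z\rangle\ \ge\ F(x)-F^*\ \ge\ 0.\tag{5}$$

By (4), $(x,z)\in\mathcal S$ if and only if $z\in\mathcal Z$ and $\Delta(x,z)=0$.

**Definition 1.**

(i) A *circuit* of $A$ is a nonzero $c\in\mathbb R^m$ with $A^Tc=0$ whose support is minimal under inclusion. The support determines $c$ up to a scalar. We let $\mathcal C$ contain one circuit for each such support. The circuits span $\ker A^T$.

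(ii) A *decomposition of $A$ of order $\tau$* is a tree with $O(m)$ nodes, each carrying a set (bag) of at most $\tau$ columns. The bags containing any given column must form a subtree, and each row must be assigned to a bag containing its support.

**Definition 2.** Let $r$ divide $d$ and put $J=d/r$. Let $W$ be the orthogonal Walsh–Hadamard matrix of order $d$, and $D$ a diagonal matrix of independent uniform signs. Independently, let $T_1,\dots,T_J$ be a uniformly random ordered partition of $\{1,\dots,d\}$ into sets of size $r$. The maps $P_ju=(WDu)_{T_j}\in\mathbb R^r$ form a *random splitting* of $H$.

The map $u\mapsto(P_1u,\dots,P_Ju)$ is orthogonal. It and its inverse cost $O(d\log(2d))$ operations.

**Lemma 1** ([15], Lemma 3.3 and Theorem 2.2)**.** *Let $U$ be a fixed $d\times p$ matrix with orthonormal columns.*

*(i) For $\beta>1$, with probability at least $1-1/\beta$, every row of $WDU$ has norm at most $(\sqrt p+\sqrt{8\log(\beta d)})/\sqrt d$.*

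*(ii) Suppose every row of $U$ has squared norm at most $\mu/d$, and let $T$ be a uniformly random set of $r$ rows. For $\eta\in(0,1)$, the probability that $\lambda_{\min}(U_T^TU_T)\le(1-\eta)r/d$ is at most $p\,e^{-\eta^2r/(2\mu)}$.*

**Lemma 2** ([7], Theorem 1.3)**.** *Consider $\min\{\langle g,u\rangle:Bu=h,\ u\in C\}$ in $n'$ variables, where $B$ has full row rank. Suppose $C=\prod_iC_i$ has diameter $R$, and each $C_i$ is a convex set of bounded dimension with a constant time membership test. Call two equations adjacent if both involve variables of the same $C_i$, and suppose a tree decomposition of this graph of width $\tau'$ is given. Suppose also that a feasible point is given whose ball of radius $\varrho$ lies in $C$. For $0<\varepsilon'\le1/2$, a feasible point within $\varepsilon'\|g\|R$ of the optimal value can be found in expected time*

$$\tilde O\big(n'\tau'^2\log(R/\varrho)\log(R/(\varrho\varepsilon'))\big).$$

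**Lemma 3.** *Fix at most $K$ subspaces of $H$, each of dimension at most $k+1$. For $\eta\in(0,1)$, put*

$$\mu=\Big(\sqrt{k+1}+\sqrt{8\log(2Kd/\eta)}\Big)^2,\qquad r_0=\frac{2\mu}{\eta^2}\log\frac{2(k+1)Kd}{\eta}.\tag{6}$$

*If $r\ge\min\{d,r_0\}$, then with probability at least $1-\eta$,*

$$\|P_ju\|^2\ge\frac{1-\eta}{J}\|u\|^2\tag{7}$$

*holds for all $j$ and all $u$ in the union of these subspaces.*

**Proof.** The case $r=d$ is trivial. Otherwise, apply Lemma 1(i) with $\beta=2K/\eta$ to an orthonormal basis of each subspace. Except with probability $\eta/2$, all rows of all transformed bases have squared norm at most $\mu/d$. Fix such a $D$. Each $T_j$ is uniformly distributed. By Lemma 1(ii) and a union bound, (7) fails with probability at most $KJ(k+1)e^{-\eta^2r/(2\mu)}\le\eta/2$. □

For a Euclidean space $E$, a vector $q\in E^m$ and weights $w\in(0,\infty)^m$, define

$$\mathcal E_w(q)=\min_{x\in E^n}\sum_{i=1}^m\frac{\|(q-Ax)_i\|^2}{w_i}.$$

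We write $wy$ for $(w_iy_i)_{i\le m}$. Part (ii) of the next lemma is a form of the classical determinant formula for a least squares residual.

**Lemma 4.** *Let $w\in(0,\infty)^m$.*

*(i) If $y\in E^m$ and $A^Ty=0$, then $\mathcal E_w(q-wy)=\mathcal E_w(q)-2\langle q,y\rangle+\sum_iw_i\|y_i\|^2$.*

*(ii) There are numbers $\pi_c\ge0$, depending only on $A$ and $w$, such that for every $E$ and every $q\in E^m$,*

$$\mathcal E_w(q)=\sum_{c\in\mathcal C}\pi_c\Big\|\sum_ic_iq_i\Big\|^2.$$

**Proof.** For (i), expand the squares and use $\langle q-Ax,y\rangle=\langle q,y\rangle$.

Both sides of (ii) are additive over the coordinates of $E$, so we may take $E=\mathbb R$. Let $\Lambda=\operatorname{diag}(1/w_i)$. The Schur complement and Cauchy–Binet formulas give

$$\mathcal E_w(q)=\frac{\det\big([A\ q]^T\Lambda[A\ q]\big)}{\det(A^T\Lambda A)}=\sum_{|I|=n+1}\frac{\det([A\ q]_I)^2}{\det(A^T\Lambda A)\prod_{i\in I}w_i},$$

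where $I$ runs over sets of rows. Expansion along the last column gives $\det([A\ q]_I)=\langle c^I,q\rangle$, with $c^I$ supported in $I$. This determinant vanishes when $q$ is a column of $A$, so $A^Tc^I=0$.

If $c^I\ne0$, then $A_I$ has rank $n$, and the vectors of $\ker A^T$ supported in $I$ form a line. Thus $c^I$ is a circuit. Collecting proportional terms proves (ii). □

## 3. Results

We work under the following conditions.

(C1) $A$ has rank $n$ and at most $K$ circuit supports, each of size at most $k$.

(C2) $\sigma\in(0,1)$ and $\eta=\sigma/4$.

(C3) $r$ is the least power of two with $r\ge\min\{d,r_0\}$, where $r_0$ is given by (6), and $J=d/r$.

One may always take $K=m^k$. For fixed $\sigma$, we have

$$r\le d\qquad\text{and}\qquad r=O\big((k+\log(2Kd))\log(2kKd)\big).\tag{8}$$

---

**Algorithm 1: Random projection and contraction method**

**Initialization:** Let $x^0$ minimize $\|b-Ax\|^2$ and let $z^0=0$.

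**Iterative steps:** Given $x^t$ and $z=z^t\in\mathcal Z$, put $\Delta_t=\Delta(x^t,z^t)$ and $\delta=\eta\Delta_t$. If $\Delta_t=0$, keep this pair from now on. Otherwise proceed as follows.

**Step 1:** Draw a random splitting, independently of the past, and define $\rho_{ij}\ge0$ by

$$\rho_{ij}^2=\|P_jz_i\|^2+\frac{1-\|z_i\|^2}{J}.\tag{9}$$

If some $\rho_{ij}^2<1/(2J)$, set $(x^{t+1},z^{t+1})=(x^t,z^t)$ and skip Steps 2–4.

**Step 2:** For each $j$, find $\xi^j\in(\mathbb R^r)^n$ and $y^j\in(\mathbb R^r)^m$ such that $A^Ty^j=0$, $\|y^j_i\|\le\rho_{ij}$ for all $i$, and

$$\sum_i\rho_{ij}\|(P_jb-A\xi^j)_i\|-\langle P_jb,y^j\rangle\le\frac{\delta}{2J}.\tag{10}$$

**Step 3:** Put $\hat z=\sum_jP_j^Ty^j$. Choose an index $j$ with the smallest gain $\gamma_j=\langle P_jb,\,y^j-P_jz\rangle$, and compute

$$w_i=\frac{\|(P_jb-A\xi^j)_i\|+\delta/(mJ)}{\rho_{ij}},\qquad\hat x=\operatorname*{argmin}_{x\in H^n}\sum_i\frac{\|(b-Ax)_i\|^2}{w_i}.\tag{11}$$

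**Step 4:** Let $x^{t+1}$ be whichever of $x^t,\hat x$ has the smaller value of $F$. Let $z^{t+1}$ be whichever of $z^t,\hat z$ has the larger value of $\langle b,\cdot\rangle$.

---

**Remark 1.** Step 2 asks for approximate solutions of $J$ independent problems of the form (4) in dimension $r$, with balls of radii $\rho_{ij}$. They exist by the minimax theorem. In effect, (9) replaces each unit ball by an inscribed product of $r$-dimensional balls containing the current point. If $r=d$, no reduction takes place.

**Lemma 5.** *In Algorithm 1, $\hat z\in\mathcal Z$. Consequently, $z^t\in\mathcal Z$ and $0\le\Delta_{t+1}\le\Delta_t$ for all $t$.*

**Proof.** Clearly $A^T\hat z=0$. By orthogonality and (9),

$$\|\hat z_i\|^2=\sum_j\|y_i^j\|^2\le\sum_j\rho_{ij}^2=1.$$

The rest follows from (5) and Step 4. □

For $z\in\mathcal Z$ and $c\in\mathcal C$, define

$$V_c(z)=\operatorname{span}\Big(\Big\{\sum_ic_ib_i\Big\}\cup\{z_i:c_i\ne0\}\Big).$$

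This subspace has dimension at most $k+1$. We call a splitting *good for $z$* if (7) holds for all $j$ and all $u\in\bigcup_cV_c(z)$. The next lemma is the main step.

**Lemma 6.** *If $\Delta_t>0$ and the splitting in Step 1 is good for $z=z^t$, then Steps 2–4 are performed and*

$$\Delta(\hat x,\hat z)\le\frac{2\eta}{1-\eta}\,\Delta_t.$$

**Proof.** Since the circuits span $\ker A^T$, each $z_i$ is zero or lies in some $V_c(z)$. Hence (7) and (9) give $\rho_{ij}^2\ge(1-\eta)/J>1/(2J)$, and no step is skipped.

Let $j$ and $w$ be chosen in Step 3. Define

$$\Psi=\sum_iw_i(1-\|z_i\|^2)+\mathcal E_w(b-wz),$$

$$\Psi_j=\frac1J\sum_iw_i(1-\|z_i\|^2)+\mathcal E_w\big(P_j(b-wz)\big).$$

By Lemma 4(i), the definition of $\hat x$ and the inequality $2a\le w_i+a^2/w_i$,

$$\Psi=\sum_iw_i+\mathcal E_w(b)-2\langle b,z\rangle\ \ge\ 2\big(F(\hat x)-\langle b,z\rangle\big).\tag{12}$$

For every circuit $c$, the vector $\sum_ic_i(b_i-w_iz_i)$ belongs to $V_c(z)$. This is true for all weights, so it does not matter that $w$ depends on the splitting. Applying Lemma 4(ii) in $\mathbb R^r$ and in $H$, we obtain

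$$\mathcal E_w\big(P_j(b-wz)\big)=\sum_c\pi_c\Big\|P_j\sum_ic_i(b_i-w_iz_i)\Big\|^2\ge\frac{1-\eta}{J}\,\mathcal E_w(b-wz).$$

Since $\|z_i\|\le1$, it follows that

$$\Psi_j\ge\frac{1-\eta}{J}\,\Psi.\tag{13}$$

Next, Lemma 4(i) and (9) give

$$\Psi_j=\sum_iw_i\rho_{ij}^2+\mathcal E_w(P_jb)-2\langle P_jb,P_jz\rangle.$$

Put $v=P_jb-A\xi^j$. From (11) and $\rho_{ij}\le1$, we have

$$w_i\rho_{ij}^2\le\rho_{ij}\|v_i\|+\frac{\delta}{mJ},\qquad\mathcal E_w(P_jb)\le\sum_i\frac{\|v_i\|^2}{w_i}\le\sum_i\rho_{ij}\|v_i\|.$$

Together with (10), these yield

$$\Psi_j\le2\sum_i\rho_{ij}\|v_i\|+\frac\delta J-2\langle P_jb,P_jz\rangle\le2\gamma_j+\frac{2\delta}{J}.\tag{14}$$

The gains add up to $\gamma:=\langle b,\hat z-z\rangle$, so $J\gamma_j\le\gamma$ by the choice of $j$. Combining (12)–(14), we get

$$F(\hat x)-\langle b,z\rangle\le\frac{\gamma+\delta}{1-\eta}.$$

Subtracting $\gamma$ gives $\Delta(\hat x,\hat z)\le(\eta\gamma+\delta)/(1-\eta)$. Finally, $\langle b,\hat z\rangle\le F(x^t)$ by Lemma 5, so $\gamma\le\Delta_t$. Since $\delta=\eta\Delta_t$, the claim follows. □

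We can now prove the main convergence theorem.

**Theorem 1.** *Assume (C1)–(C3). For every $b\in H^m$, the sequence generated by Algorithm 1 satisfies*

$$\mathbb E[\Delta_{t+1}\mid x^t,z^t]\le\sigma\Delta_t,\qquad\mathbb E\Delta_t\le\sqrt m\,\sigma^tF^*.\tag{15}$$

*Moreover, the distance from $(x^t,z^t)$ to $\mathcal S$ tends to zero almost surely.*

**Proof.** Given the past, the subspaces $V_c(z^t)$ are fixed. By Lemma 3, the new splitting is good for $z^t$ with probability at least $1-\eta$. Lemmas 5 and 6, with $\eta<1/4$, give

$$\mathbb E[\Delta_{t+1}\mid x^t,z^t]\le\Big(\frac{2\eta}{1-\eta}+\eta\Big)\Delta_t\le\sigma\Delta_t.$$

If $x^*$ minimizes $F$, then

$$\Delta_0=F(x^0)\le\sqrt m\,\|b-Ax^0\|\le\sqrt m\,\|b-Ax^*\|\le\sqrt m\,F^*.$$

This proves (15). Hence $\sum_t\Delta_t<\infty$ almost surely. The iterates are bounded, because $F(x^t)\le F(x^0)$, $A$ is injective and $\mathcal Z$ is compact. Almost surely, every cluster point has gap zero and therefore belongs to $\mathcal S$. □

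To estimate the cost, we add one condition.

(C4) A decomposition of $A$ of order $\tau$ is given, together with a number $\kappa\ge1$ such that all singular values of $A$ lie in $[1/\kappa,\kappa]$.

**Lemma 7.** *Assume (C4). Let $q\in(\mathbb R^r)^m$ with $\|q\|\le1$, let $0<\rho_0\le\rho_i\le1$ for $1\le i\le m$, and let $\zeta\in(0,1)$. Put $f(\xi)=\sum_i\rho_i\|(q-A\xi)_i\|$. Then a pair $(\xi,y)$ with*

$$A^Ty=0,\qquad\|y_i\|\le\rho_i\ \ \forall i,\qquad f(\xi)-\langle q,y\rangle\le\zeta$$

*can be found in $\tilde O(m\tau^2r^3)$ expected operations. The omitted factor is polylogarithmic in $mr\kappa/(\rho_0\zeta)$.*

**Proof.** Put $R_0=2\kappa\sqrt m/\rho_0$ and $\lambda=\zeta/(2R_0^2)$. Let $s$ index the $r$ coordinates. We use two programs. Program I maximizes $\langle q,y\rangle$ subject to

$$y_{is}^2\le h_{is}\le2,\qquad\sum_sh_{is}=\rho_i^2,\qquad A^Ty=0.$$

The first two constraints can be met exactly when $\|y_i\|\le\rho_i$ for all $i$. Hence the optimal value is $f^*=\min f$, by the minimax theorem.

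Program II has additional variables with $\xi_{\nu s}^2\le\omega_{\nu s}\le2m\kappa^2/\lambda^2$. It replaces $A^Ty=0$ by $A^Ty=\lambda\xi$ and subtracts $\frac\lambda2\sum\omega_{\nu s}$ from the objective. Since $\|A^Ty\|^2\le m\kappa^2$, it amounts to maximizing

$$g(y)=\langle q,y\rangle-\frac{\|A^Ty\|^2}{2\lambda}\quad\text{subject to}\quad\|y_i\|\le\rho_i\ \ \forall i.$$

Both programs have the form in Lemma 2, with $O(mr)$ variables in two-dimensional blocks. Their equations are independent, because $A$ has rank $n$ and each $h_{is}$ occurs in only one equation. The point $y=0$, $\xi=0$, $h_{is}=\rho_i^2/r$, $\omega_{\nu s}=1$ is feasible, and we may take $\varrho=\rho_0^2/(2r)$.

To construct a tree decomposition, replace each column $\nu$ in each bag by its $r$ equations. Then, for every row $i$, attach to its bag a copy enlarged by the equation $\sum_sh_{is}=\rho_i^2$. The width is at most $\tau r$. By Lemma 2, both programs can be solved at the stated cost to any accuracy that is inverse polynomial in $mr\kappa/(\rho_0\zeta)$.

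We take the required $y$ from Program I, solved within $\zeta/2$. It remains to find $\xi$ with $f(\xi)\le f^*+\zeta/2$.

Let $(\xi_\lambda,y_\lambda)$ be a saddle point of $\langle q-A\xi,y\rangle+\frac\lambda2\|\xi\|^2$, with $y$ restricted to the balls. Then $y_\lambda$ maximizes $g$, and $\xi_\lambda=A^Ty_\lambda/\lambda$ minimizes $f+\frac\lambda2\|\cdot\|^2$. A minimizer $\xi^*$ of $f$ satisfies $\rho_0\|q-A\xi^*\|\le f(0)\le\sqrt m$, so $\|\xi^*\|\le R_0$. Therefore $f(\xi_\lambda)\le f^*+\zeta/4$.

Since $g$ is quadratic and $y_\lambda$ is optimal, every feasible point of Program II satisfies

$$g(y_\lambda)-g(y)\ge\frac{\|A^T(y-y_\lambda)\|^2}{2\lambda}=\frac\lambda2\|\xi-\xi_\lambda\|^2.$$

The function $f$ is $\kappa\sqrt m$-Lipschitz. Solving Program II within $\lambda\zeta^2/(32m\kappa^2)$ thus gives $f(\xi)\le f(\xi_\lambda)+\zeta/4$, as required. □

**Theorem 2.** *Assume (C1)–(C4) with $\sigma=1/2$, and let $\varepsilon\in(0,1)$. Algorithm 1 finds $x\in H^n$ and $z\in\mathcal Z$ with $\Delta(x,z)\le\varepsilon F^*$ in*

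$$\tilde O(md\,\tau^2r^2)$$

*expected operations, where $r$ satisfies (8). The omitted factor is polylogarithmic in $md\kappa/\varepsilon$.*

**Proof.** Gaussian elimination from the leaves of the decomposition creates no nonzero entries outside the bags. Hence each least squares problem in the algorithm costs $O(m\tau^2+md\tau)$ operations.

If $b=Ax^0$, we are done. Otherwise, translate and scale so that $x^0=0$ and $\|b\|=1$. Then $1\le F^*\le\Delta_0\le\sqrt m$. Stop at the first index $T$ with $\Delta_T\le\varepsilon$. By Theorem 1 and Markov's inequality, $\mathbb P(T>t)\le2^{-t}\sqrt m/\varepsilon$. Thus $\mathbb ET=O(\log(m/\varepsilon))$.

For $t<T$, the tolerance in (10) is at least $\zeta=\varepsilon/(16d)$. Also $\|P_jb\|\le1$, and Step 2 is performed only if all radii are at least $\rho_0=(2d)^{-1/2}$. By Lemma 7, the expected cost of Step 2, conditional on the past, is

$$J\cdot\tilde O(m\tau^2r^3)=\tilde O(md\,\tau^2r^2).$$

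The other steps cost $O(md\log(2d)+m\tau^2+md\tau)$. Summing over $t<T$ completes the proof. □

## 4. Application

We now apply Theorem 2 to shortest networks, that is, to the Euclidean multifacility location problem.

**Definition 3.** A *network* is a connected simple graph with $m$ edges and weights $\alpha_{uv}\in[1,\Gamma]$. Its vertices consist of a nonempty set of *terminals*, with prescribed positions in $\mathbb R^d$, and $n$ *free vertices*. No edge joins two terminals. The free vertices are to be placed so as to minimize the length

$$F(x)=\sum_{uv}\alpha_{uv}\|x_u-x_v\|.$$

The *depth* $\ell$ is the largest number of vertices on a simple path consisting of free vertices. A *full Steiner topology* is a tree with unit weights whose leaves are the terminals and whose other vertices have degree three.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. For a network of depth $\ell$ in $\mathbb R^d$, a placement of length at most $(1+\varepsilon)F^*$ can be found in $\tilde O(md\,\ell^6)$ expected operations. If the free vertices induce a forest, then*

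$$\tilde O\big(md\min\{\ell,d\}^2\big)$$

*expected operations suffice. The omitted factors are polylogarithmic in $md\Gamma/\varepsilon$ and do not depend on the positions of the terminals.*

**Proof.** The length has the form (3), where $A$ is the weighted incidence matrix restricted to the free vertices. Clearly $\|A\|\le\sqrt{2m}\,\Gamma$. For $x\in\mathbb R^n$, summation along a path from $v$ to a terminal gives $|x_v|\le\sqrt m\|Ax\|$. Hence $\|x\|\le m\|Ax\|$, so $A$ has rank $n$ and we may take $\kappa=2m\Gamma$.

Merge all terminals into one vertex. After multiplication by the weights, $\ker A^T$ becomes the space of circulations of the resulting multigraph. The circuit supports are therefore its cycles. The free vertices of a cycle lie on a path of free vertices, so we may take $k=\ell+1$.

In general, take $K=m^{\ell+1}$. Then (8) gives $r=\tilde O(\ell^2)$. Compute a depth-first search forest of the free vertices, and let the bag of $v$ consist of $v$ and its ancestors. Every edge between free vertices joins a vertex to one of its ancestors. Joining the trees of the forest arbitrarily gives a decomposition of order $\tau=\ell$. Theorem 2 yields the first bound.

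If the free vertices induce a forest, every cycle passes through the merged vertex and is determined by its two edges there. Thus we may take $K=m^2$, and $r=\tilde O(\min\{\ell,d\})$. The bags consisting of a vertex and its parent give $\tau=2$. Theorem 2 yields the second bound. □

A full Steiner topology with $N$ terminals has $2N-3$ edges, which gives the following consequence.

**Corollary 1.** *For full Steiner topologies with $N$ terminals and diameter $(\log N)^{O(1)}$, in particular for balanced binary topologies, the shortest network in $\mathbb R^d$ can be computed to relative error $\varepsilon$ in $Nd\,(\log(Nd/\varepsilon))^{O(1)}$ expected operations.*

No assumption is made on the optimal network. It need not be unique, and any of its edges may have length zero.

## 5. Examples

In place of numerical experiments, we give two explicit examples which show the limits of these results.

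**Example 1.** Let $p\ge2$ and $L>0$, and let $a_1,\dots,a_p$ be unit vectors. Let $e,e'$ be orthonormal vectors orthogonal to all $a_i$. Define unit vectors $u_1,\dots,u_{2p-1}$ and $g_1,\dots,g_{2p-2}$ by

$$u_{2i-1}=\frac{e+a_i}{\sqrt2},\qquad u_{2i}=\frac{e+e'}{\sqrt2},\qquad g_\nu=u_\nu-u_{\nu+1}.$$

Join the terminals $x_0=0$ and $x_{2p-1}=e$ by a path through free vertices $x_1,\dots,x_{2p-2}$. Attach each free vertex $x_\nu$ to a further terminal at $Lg_\nu$. This is a full Steiner topology with $2p$ terminals. Put

$$v_\nu=x_\nu-x_{\nu-1},\qquad S(x)=\sum_{\nu=1}^{2p-1}\big(\|v_\nu\|-\langle u_\nu,v_\nu\rangle\big),\qquad F_0=(2p-2)L+\frac1{\sqrt2}.$$

Summation by parts gives $\sum\langle u_\nu,v_\nu\rangle=\sum\langle g_\nu,x_\nu\rangle+1/\sqrt2$. Moreover,

$$0\le\|Lg_\nu-x_\nu\|-\big(L-\langle g_\nu,x_\nu\rangle\big)\le\frac{\|x_\nu\|^2}{2L}.$$

Therefore

$$F_0+S(x)\le F(x)\le F_0+S(x)+\frac1{2L}\sum_{\nu=1}^{2p-2}\|x_\nu\|^2.\tag{16}$$

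Let $\beta_\nu=\|v_\nu\|$ and $\beta=\sum_\nu\beta_\nu\ge1$. Since $\|v_\nu-\beta_\nu u_\nu\|^2=2\beta_\nu(\beta_\nu-\langle u_\nu,v_\nu\rangle)$, the Cauchy–Schwarz inequality gives

$$\Big\|e-\sum_\nu\beta_\nu u_\nu\Big\|\le\sqrt{2\beta S(x)}.$$

Taking the components in $\operatorname{span}\{a_i\}$ and along $e'$, we obtain

$$\Big\|\sum_i\beta_{2i-1}a_i\Big\|\le2\sqrt{\beta S(x)},\qquad\sum_i\beta_{2i}\le2\sqrt{\beta S(x)}.$$

If $S(x)\le1/16$, the second inequality shows that $\sum_i\beta_{2i-1}\ge\beta/2$. In that case, the convex weights $\lambda_i$ proportional to $\beta_{2i-1}$ satisfy

$$\Big\|\sum_i\lambda_ia_i\Big\|\le4\sqrt{S(x)}.\tag{17}$$

Now consider von Neumann's form of the linear feasibility problem (see [16]). Given unit vectors $a_1,\dots,a_p\in\mathbb R^d$ whose convex hull contains $0$, and $\theta\in(0,1)$,

$$\text{find }\lambda\ge0\quad\text{with}\quad\sum_i\lambda_i=1\quad\text{and}\quad\Big\|\sum_i\lambda_ia_i\Big\|\le\theta.\tag{18}$$

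Every solvable system $Bu=h$, $u\ge0$, $\sum_iu_i\le R$ takes this form. Indeed, $0$ lies in the convex hull of $-h$ and the vectors $RB_i-h$, where $B_i$ are the columns of $B$. If none of these vectors is zero, they may be normalized. No algorithm for (18) with cost $pd\,(\log(pd/\theta))^{O(1)}$ is known, even for instances arising from dense systems of linear equations.

**Theorem 4.** *Problem (18) reduces, in $O(pd)$ operations, to one shortest network problem in $\mathbb R^{d+2}$ with relative error $\varepsilon=\theta^4/(64p)^2$. The network is a full Steiner topology with $2p$ terminals whose free vertices induce a path.*

**Proof.** Use Example 1 with $L=64p/\theta^2$, so that $\varepsilon=L^{-2}$. Let $\sum_i\lambda_i^*a_i=0$ be a convex combination. The placement with $v_{2i-1}=\lambda_i^*(e+a_i)$ and $v_{2i}=0$ has $S(x)=0$ and $\|x_\nu\|^2\le2$. By (16),

$$F^*\le F_0+\frac{2p}{L}\le2pL.$$

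If $F(x)\le(1+\varepsilon)F^*$, then (16) gives

$$S(x)\le\frac{2p}{L}+2pL\varepsilon=\frac{\theta^2}{16}.$$

By (17), the weights read off from this placement solve (18). □

**Corollary 2.** *Let $\mathcal G$ be a class of graphs closed under subgraphs, and consider the networks whose free vertices induce a graph in $\mathcal G$.*

*(i) If some path does not belong to $\mathcal G$, these networks can be solved to relative error $\varepsilon$ in $\tilde O(md)$ expected operations, with $\tilde O$ as in Theorem 3 and a constant depending on $\mathcal G$.*

*(ii) If every path belongs to $\mathcal G$, such a bound would solve (18) in $pd\,(\log(pd/\theta))^{O(1)}$ expected operations.*

**Proof.** In case (i), the depth is bounded and Theorem 3 applies. In case (ii), the class contains the networks of Theorem 4. □

**Example 2.** We show that the one-step estimate in (15), from an arbitrary feasible pair, requires $r$ to grow linearly with $k$. Let $p\ge4$ be a power of two. In Example 1, let $a_1,\dots,a_p,e,e'$ be distinct standard basis vectors of $\mathbb R^{2p}$. Here $k=2p-1$.

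Every convex combination of the $a_i$ has norm at least $p^{-1/2}$. By (17), every placement satisfies $S(x)\ge1/(16p)$.

Orient the edges so that the components of $b-Ax$ are $v_\nu$ and $Lg_\nu-x_\nu$. Let $z$ have the corresponding components $u_\nu$ and $g_\nu$. Then $\langle b-Ax,z\rangle=F_0$ for all $x$, so $z\in\mathcal Z$ and $\langle b,z\rangle=F_0$. If $z^t=z$ and $x^t$ is optimal, (16) gives $\Delta_t\ge1/(16p)$.

Suppose we perform an iteration with $r\le p/4$. Let $P$ be one of the maps $P_j$. Given the partition, the vectors $Pa_i$ are fixed vectors multiplied by independent signs. Any $p$ hyperplanes through the origin divide $\mathbb R^r$ into at most $2\sum_{s<r}\binom{p-1}{s}$ regions (see [17]). By separation and Hoeffding's inequality,

$$\mathbb P\big(0\notin\operatorname{conv}\{Pa_i\}\big)\le2^{1-p}\sum_{s<r}\binom{p-1}{s}\le e^{-(p-1)/8}.$$

If $\sum_i\lambda_iPa_i=0$ is a convex combination, consider the placement $\xi$ in $\mathbb R^r$ whose successive increments along the path are $\lambda_iP(e+a_i)$ and $0$. It has $\|\xi_\nu\|^2\le2$. The radii in (9) equal $\|Pz_i\|$. With $q=Pb-A\xi$, weak duality bounds the gain of this subproblem by

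$$\sum_i\big(\|Pz_i\|\,\|q_i\|-\langle Pz_i,q_i\rangle\big).$$

The terms of the path edges vanish. Each other term is at most $\|q_i-LPz_i\|^2/(2L)\le1/L$. Hence the gain is at most $2p/L$.

There are at most $2p$ subproblems. With probability at least $1-2pe^{-(p-1)/8}$, we therefore have

$$\Delta_{t+1}\ge\Delta_t-\frac{4p^2}{L}\ge\Big(1-\frac{64p^3}{L}\Big)\Delta_t.$$

Taking $p$ and then $L$ large excludes any fixed contraction factor.

## 6. Conclusions

We have shown that the variational inequality (4) can be solved through orthogonal random subproblems whose dimension is governed by the circuits of $A$. The expected duality gap contracts by a prescribed factor at every iteration, for all data. For networks of polylogarithmic depth, this gives high accuracy at a cost nearly linear in $md$, and so extends the nearly linear bound of [8] from one free vertex to arbitrarily many. The restriction on depth cannot be removed without a nearly linear algorithm for dense linear feasibility.

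Our bounds count real arithmetic operations and rely on the solver of [7]. We have not tested the method numerically, and we do not claim that the exponents of $\ell$ in Theorem 3 are optimal.

## References

1. He, B.S. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **1997**, *35*, 69–76.
2. Cai, X.; Gu, G.; He, B. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Comput. Optim. Appl.* **2014**, *57*, 339–363.
3. Jolaoso, L.O.; Aphane, M. A generalized viscosity inertial projection and contraction method for pseudomonotone variational inequality and fixed point problems. *Mathematics* **2020**, *8*, 2039.
4. Ouyang, Y.; Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **2021**, *185*, 1–35.
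5. Chin, H.H.; Mądry, A.; Miller, G.L.; Peng, R. Runtime guarantees for regression problems. In *Proceedings of ITCS*, 2013.
6. Xue, G.; Ye, Y. An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM J. Optim.* **1997**, *7*, 1017–1036.
7. Dong, S.; Lee, Y.T.; Ye, G. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In *Proceedings of STOC*, 2021; full version arXiv:2011.05365.
8. Cohen, M.B.; Lee, Y.T.; Miller, G.; Pachocki, J.; Sidford, A. Geometric median in nearly linear time. In *Proceedings of STOC*, 2016; arXiv:1606.05225.
9. Geoffrion, A.M. Primal resource-directive approaches for optimizing nonlinear decomposable systems. *Oper. Res.* **1970**, *18*, 375–403.
10. Smith, W.D. How to find Steiner minimal trees in Euclidean $d$-space. *Algorithmica* **1992**, *7*, 137–177.
11. Rokhlin, V.; Tygert, M. A fast randomized algorithm for overdetermined linear least-squares regression. *Proc. Natl. Acad. Sci. USA* **2008**, *105*, 13212–13217.
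12. Pilanci, M.; Wainwright, M.J. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* **2016**, *17*, 1–38.
13. Adil, D.; Kyng, R.; Peng, R.; Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. In *Proceedings of SODA*, 2019.
14. Chen, L.; Ye, M. High-accuracy multicommodity flows via iterative refinement. In *Proceedings of ICALP*, 2024.
15. Tropp, J.A. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* **2011**, *3*, 115–126; arXiv:1011.1595.
16. Epelman, M.; Freund, R.M. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Math. Program.* **2000**, *88*, 451–485.
17. Wendel, J.G. A problem in geometric probability. *Math. Scand.* **1962**, *11*, 109–111.
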